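# Blind Removal of Selection Bias: Learning from Databases Biased through Different Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting corrects the selection bias of several training databases when the biasing functions are known, or known to within $n^{-1/2}$. We show that diversity among the databases can replace this knowledge. Suppose that each database is selected by an unknown function of an unknown one of $D$ candidate features, that these functions lie in a known class and are bounded away from zero, and that no unbiased sample is available. If every feature biases fewer than half of the databases, and the features are not too dependent, then a weighted empirical risk minimizer has excess risk of order at most $\sqrt{(V+\log D)/n}+\varrho_n\log(e+1/\varrho_n)$. Here $V$ measures the complexity of the predictors, and $\varrho_n$ is an entropy bound on the *squared* error of learning a function in the bias class. Three databases suffice, two do not, and the threshold of one half is exact. Lower bounds match the rate in $n$ and $D$, up to logarithms, for Hölder classes and discrete attributes. Our general theorem also allows the biasing functions to vanish on unknown sets. The guarantees are statistical, and we do not claim a polynomial running time.

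**Keywords:** sampling bias; unknown selection mechanism; multiple sources; minimax rates

## 1. Introduction

Large image collections are assembled from sources that nobody designed to be representative. One source favors certain age groups, another certain countries, and a third certain lighting conditions. Biased sampling models (Vardi, 1985; Gill, Vardi, & Wellner, 1988) describe each source by a biasing function $\omega_k$. When these functions are known, reweighted empirical risk minimization (ERM) learns at the rate of an unbiased sample (Laforgue & Clémençon, 2019).

Clémençon, Laforgue, and Vogel (2021) brought this method to visual recognition. They let the $\omega_k$ act on low-dimensional features of an observation, such as its class or its border color. They proved that approximations of the $\omega_k$ suffice if their uniform error is $O(n^{-1/2})$, and they asked for a general way to obtain suitable approximations.

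That question meets three obstacles. First, the data determine the $\omega_k$ only up to a common multiplicative function, which can be absorbed into the target distribution. Second, nonparametric functions cannot in general be learned at the rate $n^{-1/2}$. Third, the practitioner may not know which feature is responsible for the bias of which database.

In this paper we overcome all three when the databases are biased *in different ways*. A database selected through one feature still has the correct conditional distribution given that feature, so differently biased databases can correct one another. We express this as a Poincaré inequality, which extends the usual overlap condition.

Under this inequality, a coverage condition and a correctly specified class of biasing functions, **Theorem 1** bounds the excess risk by the unbiased rate plus two terms. Not knowing the features costs $\sqrt{\log M/n}$, where $M$ is the number of candidate assignments of features to databases. Not knowing the functions costs a squared estimation error, up to a logarithm. An accuracy slightly better than $n^{-1/4}$ in $L_2$ is therefore enough. We assume no smoothness of the target distribution or of any regression function. The biases need not be strong enough for the responsible features to be detectable.

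**Theorem 2** gives converses for convex symmetric bias classes. Learning is impossible once a feature may bias half of the databases. The price of unknown features is necessary. So is the price of unknown functions, up to logarithms, for Hölder classes and discrete attributes.

Section 2 presents the method and its guarantee. Section 3 specializes it and states the lower bounds. Earlier work is discussed in Section 4, Section 5 concludes, and the proofs are in the Appendix.

## 2. Debiasing with Unknown Biasing Functions – Methodology

We write $Pg=\int g\,dP$, use $|\cdot|$ for the Euclidean norm, and denote covering numbers by $\mathcal N$. All spaces are standard Borel. Suprema and approximate minimizers are assumed measurable, as usual.

### 2.1. The Model

Let $P$ be the target distribution on $\mathcal Z$. For $k\le K$, the database $\mathcal D_k$ contains $2n$ independent draws from

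$$p_k(dz)=\frac{\omega_k(z)}{\Omega_k}P(dz),\qquad \Omega_k=P\omega_k .$$

The databases are independent. Each hypothesis $h\in\mathcal H$ has a loss $\ell_h:\mathcal Z\to[0,1]$ and a risk $\mathcal R(h)=P\ell_h$. We put $\mathcal F=\{\ell_h:h\in\mathcal H\}$.

The learner has initial guesses $\omega_k^0:\mathcal Z\to[0,1]$, the main case being $\omega_k^0\equiv1$. The learner also has a list of $M$ *configurations*. Configuration $a$ specifies features $\varphi_1^a,\dots,\varphi_K^a$ on $\mathcal Z$ and a class $\mathcal W_a$ of maps $w:\mathcal Z\to[0,1]^K$. In each such map, $w_k$ is $\omega_k^0$ times a function of $\varphi_k^a$. We assume that $\omega=(\omega_1,\dots,\omega_K)$ belongs to $\mathcal W_{a^*}$ for some unknown $a^*$.

**Assumption 1.** There is $\varepsilon>0$ such that $\Omega_k\ge\varepsilon$ for all $k$, and $\max_kw_k(z)\ge\varepsilon$ for all $z$ and all $w\in\bigcup_a\mathcal W_a$.

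Individual biasing functions may thus vanish, and their supports may be unknown.

For a configuration $b$, let $E_k^b$ be conditional expectation given $(\varphi_k^{a^*},\varphi_k^b)$, under the probability proportional to $(\omega_k^0)^2P$.

**Assumption 2.** There is $\gamma\in(0,1]$ such that, for every $b$ and every bounded $g$,

$$\sum_{k=1}^KP\big[\omega_k^2\,(g-E_k^bg)^2\big]\ge\gamma\operatorname{Var}_P(g).$$

This says that no nonconstant function is nearly determined by the features of every database at once. Some such condition is needed: replacing $P$ by a multiple of $gP$ and every $\omega_k$ by $\omega_k/g$ leaves the law of the data unchanged. Section 3 gives simple sufficient conditions.

**Assumption 3.** There are $A\ge e$ and $V\ge1$ such that $\mathcal N(\delta,\mathcal F,L_2(Q))\le(A/\delta)^V$ for all probability measures $Q$ and all $\delta\in(0,1]$.

To measure the bias classes, let $H(\delta)=1+\max_a\sup_Q\log\mathcal N(\delta,\mathcal W_a,L_2(Q))$, with the supremum over finitely supported $Q$. Define

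$$\varrho_n=\inf_{0<\alpha\le\eta}\Big\{\alpha+\eta^2+\frac{H(\eta)}n+\int_\alpha^\eta\sqrt{\frac{H(\delta)}n}\,d\delta\Big\}.\tag{1}$$

This is a standard bound on the mean squared error of least squares over a class with entropy $H$.

### 2.2. Blind Debiased ERM

Put $\bar V=V+\log M$ and $\tau=\max(\varrho_n,\bar V/n)$. We suppose that $\tau\le1/e$, since otherwise any output satisfies Theorem 1. Set

$$T=\frac{K^2}{\gamma}\log\frac1\tau,\qquad\Lambda=C_0T,\qquad p=2+\log M,$$

where $C_0$ is a sufficiently large constant depending on $K,\varepsilon,\gamma,A$. All minimizations below may be solved to within $1/n$.

Draw $2n$ independent uniform indices $k_i\in\{1,\dots,K\}$, and let $z_i$ be the next unused observation of $\mathcal D_{k_i}$. The pairs $(k_i,z_i)$ are i.i.d., with

$$\mathbb P(k_i=k,\ z_i\in dz)=v_k^*(z)P(dz),\qquad v_k^*=\frac{\omega_k}{K\Omega_k}.$$

Let $\mathcal V_a=\{(t_kw_k)_k:\ w\in\mathcal W_a,\ 1/K\le t_k\le1/(K\varepsilon)\}$, so that $v^*\in\mathcal V_{a^*}$. For any candidate $v$, write

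$$\bar v=\sum_kv_k,\qquad r_v=\frac v{\bar v},\qquad R_v(f)=\frac{\sum_{i\le n}f(z_i)/\bar v(z_i)}{\sum_{i\le n}1/\bar v(z_i)}.$$

The vector $r_*=r_{v^*}$ gives the probabilities that an observation came from each database. The quantity $R_{v^*}(f)$ is the reweighted average that an oracle would use.

**Step 1: predicting the source.** Let $\hat r$ minimize $\sum_{i>n}|e_{k_i}-r_v(z_i)|^2$ among the $r_v$ with $v\in\bigcup_a\mathcal V_a$, where $e_k$ is the $k$-th basis vector. Put $d(v)^2=n^{-1}\sum_{i\le n}|r_v(z_i)-\hat r(z_i)|^2$.

**Step 2: correcting for two configurations at once.** For each unordered pair $\{a,b\}$, with $a=b$ allowed, choose numbers $c^f$ and vectors $u_1^f,\dots,u_n^f\in\mathbb R^K$, for $f\in\mathcal F$, that minimize $B_{ab}(c,u)+G(u)$. Here

$$B_{ab}(c,u)=\sup_{f\in\mathcal F,\ v\in\mathcal V_a\cup\mathcal V_b}\Big(\Big|R_v(f)-c^f-\frac1n\sum_{i\le n}\langle u_i^f,r_v(z_i)\rangle\Big|-\Lambda d(v)^2\Big)_+,$$

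$$G(u)=\Big(\mathbb E_\sigma\sup_{f}\Big|\frac1n\sum_{i\le n}\sum_k\sigma_{ik}u_{ik}^f\Big|^p\Big)^{1/p},$$

and the $\sigma_{ik}$ are independent uniform signs. This convex problem does not use the labels $k_1,\dots,k_n$. They enter only afterwards, through

$$\hat R_{ab}(f)=c^f+\frac1n\sum_{i\le n}u^f_{i,k_i}.$$

The term $B_{ab}$ controls the conditional bias of this estimate, and $G$ controls its noise.

**Step 3: choosing a stable configuration.** Let $\hat a$ minimize $\max_{b,b'}\sup_f|\hat R_{ab}(f)-\hat R_{ab'}(f)|$.

**Step 4: weighted ERM.** Choose a probability vector $\pi$ minimizing $\sup_f|\sum_{i\le n}\pi_if(z_i)-\hat R_{\hat a\hat a}(f)|$. Let $\tilde h$ minimize $\sum_{i\le n}\pi_i\ell_h(z_i)$.

**Theorem 1.** *Suppose that $\omega\in\mathcal W_{a^*}$ and that Assumptions 1–3 hold. There is a constant $C$, depending only on $K,\varepsilon,\gamma,A$, such that*

$$\mathbb E\,\mathcal R(\tilde h)-\inf_{h\in\mathcal H}\mathcal R(h)\le C\Big(\sqrt{\frac{V+\log M}n}+\varrho_n\log\Big(e+\frac1{\varrho_n}\Big)\Big).$$

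*The same bound holds for $\mathbb E\sup_h\big|\sum_i\pi_i\ell_h(z_i)-\mathcal R(h)\big|$.*

The proof, in Appendix A, uses the Markov process that repeatedly resamples $z$ given the features of one database. Assumption 2 is a spectral gap for this process. Its Poisson equation produces a correction $u$ that cancels, to first order, the error of every candidate in $\mathcal V_{a^*}\cup\mathcal V_b$. This correction depends on $P$ and may be too irregular to learn. Step 2 only needs it to exist.

Step 3 need not recover $a^*$. It works because $\hat R_{\hat aa^*}$ is accurate whichever configuration is selected.

## 3. Scenarios and Optimality

### 3.1. Known Features Scenario

**Known biasing functions.** Take $M=1$, $\omega^0=\omega$, constant features and $\mathcal W_1=\{\omega\}$. Then each $E_kg$ is a constant. Suppose, as Clémençon et al. (2021) do, that the supports cover $\mathcal Z$, that $\omega_k\ge\varepsilon$ on its support, and that overlaps of mass at least $\kappa$ connect the databases. The left side of Assumption 2 controls the distance from $g$ to its constant on each support, and hence the differences between adjacent constants. So Assumption 2 holds with $\gamma$ depending on $K,\varepsilon,\kappa$, and we recover the rate $\sqrt{V/n}$.

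**Two databases.** Take $K=2$, $M=1$, $\omega^0\equiv1$ and $\omega_k\ge\varepsilon$. Let $\rho$ be the maximal correlation between the two features. On centered functions $\|E_1+E_2\|\le1+\rho$, so Assumption 2 holds with $\gamma=\varepsilon^2(1-\rho)$ whenever $\rho<1$. For example, a database with unknown class proportions and a database with an unknown preference for border colors can debias each other. These are the two biases that Clémençon et al. (2021) study separately, using prior information on the target or on the form of the bias.

### 3.2. Unknown Features Scenario

Let each observation carry features $x_1,\dots,x_D\in\mathcal X$, with $D\ge K$. Let $\mathcal G$ be a known class of functions from $\mathcal X$ to $[-1/2,1/2]$, and suppose that

$$\omega_k(z)=\frac{1+g_k(x_{j_k})}2,\qquad g_k\in\mathcal G,\tag{2}$$

where both $g_k$ and $j_k$ are unknown. The *minority rule* requires each index to appear fewer than $K/2$ times among $j_1,\dots,j_K$. For $K=3$, it says that the three indices are distinct.

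The configurations are the index vectors obeying this rule, so $M\le D^K$. Assumption 1 holds with $\varepsilon=1/4$.

**Corollary 1.** *Assume (2), the minority rule, $K\ge3$ and Assumption 3. Suppose that the target law of any $2K$ or fewer features has a density between $1/\beta$ and $\beta$ with respect to some product probability measure. Then Assumption 2 holds with $\gamma=1/(16\beta^2)$, and*

$$\mathbb E\,\mathcal R(\tilde h)-\inf_h\mathcal R(h)\le C_{K,\beta,A}\Big(\sqrt{\frac{V+\log D}n}+\varrho_n\log\Big(e+\frac1{\varrho_n}\Big)\Big).$$

### 3.3. Lower Bounds

Let $\mathcal G$ now be convex and symmetric. Write $\mathrm{fat}(\delta)$ for the supremum of the integers $m$ such that the restriction of $\mathcal G$ to some $m$ points contains $[-\delta,\delta]^m$. For such classes this is the usual fat-shattering dimension.

The lower bounds hold for the simplest task. We take $\mathcal Z=\mathcal X^D\times\{\pm1\}$ and the 0–1 loss, and the learner must choose between the two constant classifiers.

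**Theorem 2.** *Consider this task in model (2), with $\mathcal G$ convex and symmetric and $\mathrm{fat}(\delta_0)\ge2$ for some $\delta_0>0$.*

*(i) Let $K\ge2$, and allow an index to appear $\lceil K/2\rceil$ times. For every $n$, every learner has expected excess risk at least $\delta_0/4$ on some instance whose features are independent.*

*(ii) Let $K\ge3$, impose the minority rule, and fix $0<\gamma\le16^{-K-1}$. The minimax expected excess risk over the instances satisfying Assumption 2 is at least*

$$c\Big(\min\Big\{1,\sqrt{\frac{\log D}n}\Big\}+\frac1{\log^2(2n)}\sup_{\delta>0}\ \delta\min\Big\{1,\frac{\mathrm{fat}(\delta)}n\Big\}\Big).$$

*It is also at least $c\delta$ whenever $\mathrm{fat}(\delta)=\infty$. The constant $c>0$ depends only on $K$ and $\delta_0$.*

A Hölder ball of smoothness $s$ on $[0,1]^d$ has entropy and fat-shattering dimension of order $\delta^{-d/s}$. Formula (1) gives $\varrho_n\lesssim n^{-2s/(2s+d)}$ for $s>d/2$, and $\varrho_n\lesssim n^{-s/d}\log(2n)$ otherwise. In the setting of (ii), with $\log D\le n$, the two theorems therefore give the following minimax rates.

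| Class $\mathcal G$ | Minimax excess risk | Precision |
|---|---|---|
| Hölder, $s>d/2$ | $\sqrt{\log D/n}$ | constant factors |
| Hölder, $s\le d/2$ | $\sqrt{\log D/n}+n^{-s/d}$ | powers of $\log n$ |
| All functions on $m$ levels, $2\le m\le n$ | $\sqrt{\log D/n}+m/n$ | powers of $\log n$ |

If $\mathrm{fat}(\delta)$ is finite at all scales, then so is $H(\delta)$ (Mendelson & Vershynin, 2003), and $\varrho_n\to0$. Hence, for fixed $D$, the minimax risk in (ii) tends to zero if and only if $\mathrm{fat}(\delta)<\infty$ for every $\delta>0$.

## 4. Related Works

**Biased Sampling Models.** Recent finite-sample results for several overlapping sources still take the selection mechanisms as given (Kleinberg, Saberi, Tan, & Velegkas, 2026; Micaletto, 2026). Gilbert, Lele, and Vardi (1999) treat identifiability and estimation when the biasing functions have an unknown finite-dimensional parameter. Sahoo, Lei, and Wager (2022) allow unknown bounded selection in a single source, and minimize a worst-case risk rather than the target risk.

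**Data Fusion.** It is classical that conditional distributions can determine a joint distribution (Arnold & Press, 1989). The closest statistical framework is that of Graham, Carone, and Rotnitzky (2024), which extends Li and Luedtke (2023). They characterize influence functions when specified conditionals of each source agree with the target, and their examples include a two-database model of the kind in Section 3.1. The agreeing conditionals must be known, and the theory is asymptotic and concerns finite-dimensional parameters. Theorem 1 allows them to be unknown and gives a finite-sample bound uniformly over a hypothesis class.

**Minimax Corrections.** Step 2 builds on minimax affine estimation (Donoho, 1994), and especially on Hirshberg and Wager (2021). The idea of optimizing a correction on the sample, so that the ideal correction needs no regularity, is taken from that work. Squared stochastic errors also appear in the semiparametric bounds of Gu, Yin, Cai, and Fan (2026). In our problem the functional is nonlinear, it is identified only through the interaction of the sources, and a correction need not exist for all configurations simultaneously.

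**Majority Rules and Proof Tools.** The minority rule parallels the majority rule for invalid instruments (Kang, Zhang, Cai, & Small, 2016). Step 3 is related to selection by pairwise tests (Birgé, 2006) and by stability of a functional (Cui & Tchetgen Tchetgen, 2024). Lemma 1 below adapts the offset method of Liang, Rakhlin, and Sridharan (2015). Our last lower bound uses Poisson moment matching, as do Wu and Yang (2016) and, for treatment effects, Zeng, Balakrishnan, Han, and Kennedy (2024).

## 5. Conclusion

Under coverage and a spectral gap, differently biased databases can remove one another's bias, given only a class of biasing functions and a list of candidate features. For smooth enough functions of low-dimensional features, the rate is that of an unbiased sample, with a logarithmic dependence on the length of the list.

The procedure needs lower bounds on $\varepsilon$ and $\gamma$, and the suprema in Step 2 may be hard to compute. Finding an efficient version is open. So is the exact rate when the databases have bias classes of very different complexities.

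## References

Arnold, B. C., & Press, S. J. (1989). Compatible conditional distributions. *JASA*, 84.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42.

Clémençon, S., Laforgue, P., & Vogel, R. (2021). Fighting selection bias in statistical learning: Application to visual recognition from biased image databases. arXiv:2109.02357.

Cui, Y., & Tchetgen Tchetgen, E. (2024). Selective machine learning of doubly robust functionals. *Biometrika*, 111.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, 22.

Gilbert, P. B., Lele, S. R., & Vardi, Y. (1999). Maximum likelihood estimation in semiparametric selection bias models with application to AIDS vaccine trials. *Biometrika*, 86.

Gill, R. D., Vardi, Y., & Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.*, 16.

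Graham, E., Carone, M., & Rotnitzky, A. (2024). Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973.

Gu, Y., Yin, Q., Cai, T., & Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A., & Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.*, 49.

Kang, H., Zhang, A., Cai, T. T., & Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *JASA*, 111.

Kleinberg, J., Saberi, A., Tan, X., & Velegkas, G. (2026). Learning distributions from multiple data providers. arXiv:2607.24732.

Laforgue, P., & Clémençon, S. (2019). Statistical learning from biased training samples. arXiv:1906.12304.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, S., & Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika*, 110.

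Liang, T., Rakhlin, A., & Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Mendelson, S., & Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.*, 152.

Micaletto, G. (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.

Sahoo, R., Lei, L., & Wager, S. (2022). Learning from a biased sample. arXiv:2209.01754.

van der Vaart, A., & Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vardi, Y. (1985). Empirical distributions in selection bias models. *Ann. Statist.*, 13.

Wu, Y., & Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62.

Zeng, Z., Balakrishnan, S., Han, Y., & Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

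## Appendix A. Proof of Theorem 1

Constants in $\lesssim$ depend only on $K,\varepsilon,\gamma,A$. Let $\mu=\bar v^*P$ be the law of $z_i$, and let $\mu_n$ be the empirical measure of $z_1,\dots,z_n$. Every candidate satisfies $\varepsilon/K\le\bar v\le1/\varepsilon$, so $\mu$ and $P$ agree up to constant factors. Put

$$\bar f=f-Pf,\qquad\delta_v^2=\mu|r_v-r_*|^2,\qquad\bar\varrho=\varrho_n+\frac{\bar V}n\log\frac n{\bar V}.$$

**Empirical process tools.** We use two standard facts.

* (F1) If a class is bounded by $C$ and has uniform $L_2$ entropy at most $C\bar V\log(2+1/\delta)$, then $\mathbb E\sup_g|(\mu_n-\mu)g|\lesssim\sqrt{\bar V/n}$ (van der Vaart & Wellner, 1996, Theorem 2.14.1).
* (F2) If $U$ lies in the Euclidean ball of radius $s$ about the origin, then $\|\sup_{u\in U}|\langle\sigma,u\rangle|\|_{L_p}\lesssim\int_0^s\sqrt{\log(2\mathcal N(\delta,U))}\,d\delta+s\sqrt p$. This is Dudley's bound combined with Rademacher concentration (Ledoux & Talagrand, 1991, Theorem 4.7).

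Call a class *tame* if it is bounded by a constant $C$ and its uniform $L_2$ entropy is at most $H(\delta/C)+C\bar V\log(2+1/\delta)$.

**Lemma 1.** *For a tame class, any sampling law $\mu$ and any constant $c>0$,*

$$\mathbb E\sup_g\big(|(\mu_n-\mu)g|-c\,\mu g^2\big)_+\lesssim\bar\varrho .$$

*Proof.* By rescaling, assume $|g|\le1$ and $c=1$. Enlarge the class so that it is symmetric and contains $0$. With $\psi=g+g^2/2$,

$$(\mu_n-\mu)g-\mu g^2=(\mu_n-\mu)\psi-\tfrac12(\mu_n+\mu)g^2 .$$

Since $|\psi|\le3|g|/2$, symmetrization bounds the expected supremum by

$$2\,\mathbb E\sup_\psi\frac1n\sum_i\Big(\sigma_i\psi(z_i)-\tfrac29\psi(z_i)^2\Big).$$

The functions $\psi$ form a tame class; let $H'$ be its entropy bound. Condition on the sample, and let $\psi^\circ$ approximate $\psi$ in an $\eta$-net for $L_2(\mu_n)$. Then $\mu_n\psi^2\ge\frac12\mu_n(\psi^\circ)^2-\eta^2$. Each net element satisfies

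$$\mathbb E_\sigma\exp\Big(\tfrac29\sum_i\big(\sigma_i\psi^\circ(z_i)-\tfrac19\psi^\circ(z_i)^2\big)\Big)\le1,$$

so the maximum over the net contributes at most $9H'(\eta)/(2n)$. Chaining the residuals $\psi-\psi^\circ$ down to scale $\alpha$ contributes $O(\alpha+\int_\alpha^\eta\sqrt{H'/n})$. Up to a constant, we obtain the expression in (1) with $H'$ in place of $H$. Take a nearly optimal pair $(\alpha,\eta)$ for $H$, and use $C\max(\alpha,\bar V/n)$ and $C\max(\eta,\bar V/n)$ in this expression. The result is $O(\bar\varrho)$. ∎

**The source predictor.** The functions $|e_k-r_v(z)|^2-|e_k-r_*(z)|^2$ of $(k,z)$ form a tame class. They have mean $\delta_v^2$ and second moment at most $8\delta_v^2$. At the minimizer of Step 1, the empirical mean is at most $1/n$. Lemma 1 with $c=1/16$, and the independence of the two halves of the sample, give

$$\mathbb E\,d(v^*)^2=\mathbb E\,\mu|\hat r-r_*|^2\lesssim\bar\varrho .\tag{3}$$

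**Stability of the target.** Fix a configuration $b$, and write $E_k$ for a Markov kernel version of $E_k^b$. For $v\in\mathcal V_{a^*}\cup\mathcal V_b$, let

$$\kappa_v=P(\bar v^*/\bar v),\qquad q_v=\frac{\bar v^*}{\kappa_v\bar v}.$$

Then $Pq_v=1$, and $q_v$ is bounded above and below by positive constants.

Take $g=\bar v/\bar v^*$. Both $v_k$ and $v_k^*$ equal $\omega_k^0$ times a function of the features on which $E_k$ conditions. Conditional expectation minimizes squared error, so

$$P\big[(v_k^*)^2(g-E_kg)^2\big]\le P(v_k^*g-v_k)^2=P\big[\bar v^2(r_{*,k}-r_{v,k})^2\big].$$

Since $v_k^*\ge\omega_k/K$, Assumption 2 gives $\operatorname{Var}_P(g)\lesssim\delta_v^2$. The function $q_v=1/(\kappa_vg)$ is Lipschitz in $g$ on its range. Hence

$$P(q_v-1)^2\lesssim\delta_v^2 .\tag{4}$$

**The ideal correction.** On bounded functions, define

$$\mathcal Lg=\sum_k(v_k^*)^2(g-E_kg),\qquad S_t=e^{-t\mathcal L}.$$

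The operator $-\mathcal L$ generates a jump process with bounded rates, so each $S_t$ is a Markov kernel. Conditioning on the features gives $P\mathcal Lg=0$ and

$$P(g\,\mathcal Lg)=\sum_kP\big[(v_k^*)^2(g-E_kg)^2\big]\ge\gamma'\operatorname{Var}_P(g),\qquad\gamma'=\gamma/K^2.$$

Differentiating in $t$ therefore yields $P(S_t\bar f)^2\le e^{-2\gamma't}$. Define $\mathbb R^K$-valued functions by

$$u_{t,k}^f=v_k^*\,(S_t\bar f-E_kS_t\bar f),\qquad u^f=\int_0^Tu_t^f\,dt .$$

They satisfy $|u_t^f|\lesssim1$, $\ \mu|u_t^f|^2\lesssim e^{-2\gamma't}$ and $|u^f|\lesssim T$. Moreover,

$$P\langle v,u^f\rangle=0\quad(v\in\mathcal V_{a^*}\cup\mathcal V_b),\qquad\langle v^*,u^f\rangle=\bar f-S_T\bar f.\tag{5}$$

The first identity holds because $v_kv_k^*$ is $(\omega_k^0)^2$ times a function of the conditioning features. The second follows by integrating $\mathcal LS_t\bar f$ over $[0,T]$.

For any Markov kernel $S$, Jensen's inequality gives $\|Sf-Sf'\|_{L_2(Q)}\le\|f-f'\|_{L_2(QS)}$. Apply this to $S_t$, to $T^{-1}\int_0^TS_t\,dt$, and to their compositions with $E_k$. By Assumption 3, the classes $\{u_t^f\}$ for fixed $t$, and $\{u^f/T\}$, have uniform entropy $O(\bar V\log(2+1/\delta))$ as $f$ and $b$ vary.

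**Cancellation of the first-order error.** For $v\in\mathcal V_{a^*}\cup\mathcal V_b$, put

$$\Delta_{f,v}=\frac{(q_v-1)\bar f}{\bar v^*}-\langle r_v-r_*,u^f\rangle .$$

We have $\bar v^*r_v=q_v\kappa_vv$. Using both identities in (5),

$$\mu\Delta_{f,v}=P(q_v\bar f)-P\big[q_v\langle\kappa_vv,u^f\rangle\big]=P\big[(q_v-1)\langle v^*-\kappa_vv,u^f\rangle\big]+P(q_vS_T\bar f).$$

By (4), the vector $v^*-\kappa_vv=\bar v^*(r_*-r_v/q_v)$ has $L_2(P)$ norm $O(\delta_v)$. Also $e^{-\gamma'T}=\tau$. Cauchy–Schwarz and (4) now give

$$|\mu\Delta_{f,v}|\lesssim T\delta_v^2+\tau,\qquad\mu(\Delta_{f,v}/T)^2\lesssim\delta_v^2 .$$

As $b,f,v$ vary, the classes $\{|r_v-r_*|^2\}$, $\{(q_v-1)^2\}$ and $\{\Delta_{f,v}/T\}$ are tame. Indeed, their members are pointwise Lipschitz functions of $w$, $f$, $u^f/T$ and the bounded scalars $t_1,\dots,t_K,\kappa_v,Pf$. Lemma 1 thus provides one random variable $\Xi\ge0$, with $\mathbb E\,\Xi\lesssim\bar\varrho$, such that for all $b,f,v$,

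$$\delta_v^2\lesssim d(v)^2+d(v^*)^2+\Xi,\qquad\mu_n(q_v-1)^2\lesssim\delta_v^2+\Xi,\qquad|\mu_n\Delta_{f,v}|\lesssim T(\delta_v^2+\Xi)+\tau .\tag{6}$$

**Bias of the ideal correction.** Put $P_ng=\mu_n(g/\bar v^*)$ and $X=\sup_f|P_n\bar f|+|P_n1-1|$. Then $X\lesssim1$, and (F1) gives $\mathbb EX\lesssim\sqrt{\bar V/n}$. We have

$$R_v(f)-Pf=\frac{P_n(q_v\bar f)}{P_nq_v}.\tag{7}$$

The denominator is bounded below by a positive constant. Both $|P_n(q_v\bar f)|$ and $|P_nq_v-1|$ are $O\big(X+\{\mu_n(q_v-1)^2\}^{1/2}\big)$. By (6), replacing the denominator by $1$ therefore changes (7) by $O(X+\delta_v^2+\Xi)$.

In the problem of Step 2 for $\{a^*,b\}$, consider the choice $u_i^f=u^f(z_i)$ and $c^f=Pf-\mu_n\langle r_*,u^f\rangle$. For this choice,

$$R_v(f)-c^f-\mu_n\langle u^f,r_v\rangle=P_n\bar f+\mu_n\Delta_{f,v}+O(X+\delta_v^2+\Xi).$$

By (6), its absolute value is at most $C\{X+\tau+T(d(v)^2+d(v^*)^2+\Xi)\}$, where $C$ does not depend on $C_0$. Taking $C_0\ge C$ yields, simultaneously for all $b$,

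$$B_{a^*b}(c,u)\lesssim X+\tau+T\big(d(v^*)^2+\Xi\big).\tag{8}$$

**Noise of the ideal correction.** Let $s_t^2=\sup_{b,f}\mu_n|u_t^f|^2\lesssim1$. By (F1), $\mathbb Es_t^2\lesssim e^{-2\gamma't}+\sqrt{\bar V/n}$. By (F2) and $p\lesssim\bar V$, we have $G(u_t)\lesssim\sqrt{\bar V/n}\,\sqrt{s_t}$ for every $b$. The inequalities of Minkowski and Jensen give

$$\mathbb E\max_bG(u)\lesssim\sqrt{\frac{\bar V}n}\int_0^T\Big(e^{-\gamma't/2}+(\bar V/n)^{1/8}\Big)dt\lesssim\sqrt{\frac{\bar V}n},\tag{9}$$

because $T\lesssim\log(n/\bar V)$.

Let $J_b$ be the objective value actually attained in Step 2 for $\{a^*,b\}$. Comparing with the ideal correction, and using (3), (8) and (9), we obtain

$$\mathbb E\max_bJ_b\lesssim\sqrt{\bar V/n}+T\bar\varrho .\tag{10}$$

**Accuracy of the computed corrections.** From now on, $(c,u)$ is the solution computed for $\{a^*,b\}$. Taking $v=v^*$ in the definition of $B_{a^*b}$ gives

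$$\sup_f|\hat R_{a^*b}(f)-R_{v^*}(f)|\le J_b+\Lambda d(v^*)^2+N_b,$$

where $N_b=\sup_f\big|n^{-1}\sum_{i\le n}\big(u^f_{i,k_i}-\langle u_i^f,r_*(z_i)\rangle\big)\big|$.

Condition on the pairs with $i>n$ and on $z_1,\dots,z_n$. Then $u$ is fixed, and the labels $k_i$ are independent with laws $r_*(z_i)$. Symmetrization bounds $\|N_b\|_{L_p}$ by twice the $L_p$ norm of $\sup_f|n^{-1}\sum_i\sigma_{i,k_i}u^f_{i,k_i}|$. By Jensen's inequality, adding the terms with $k\ne k_i$ can only increase this norm. So $\|N_b\|_{L_p}\le2G(u)\le2J_b$, and the conditional mean of $\max_bN_b$ is at most $2M^{1/p}\max_bJ_b\le2e\max_bJ_b$.

By (7), $\sup_f|R_{v^*}(f)-Pf|\lesssim X$. Let $\mathrm{err}=\max_b\sup_f|\hat R_{a^*b}(f)-Pf|$. Then (3) and (10) imply

$$\mathbb E\,\mathrm{err}\lesssim\sqrt{\bar V/n}+T\bar\varrho\lesssim\sqrt{\bar V/n}+\varrho_n\log(1/\varrho_n).$$

The last step uses $T\lesssim\min\{\log(1/\varrho_n),\log(n/\bar V)\}$.

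**End of the proof.** The criterion of Step 3 is at most $2\,\mathrm{err}$ at $a^*$, and hence also at $\hat a$. Since $\hat R_{\hat aa^*}=\hat R_{a^*\hat a}$, it follows that $\sup_f|\hat R_{\hat a\hat a}(f)-Pf|\le3\,\mathrm{err}$.

The weights defining $R_{v^*}$ are feasible in Step 4. Therefore

$$\sup_f\Big|\sum_i\pi_if(z_i)-Pf\Big|\le6\,\mathrm{err}+O(X+1/n).$$

The excess risk of $\tilde h$ is at most twice this supremum, plus $1/n$. Taking expectations proves both claims. ∎

## Appendix B. Proofs for Section 3

**Proof of Corollary 1.** Fix a configuration $b$. Let $I_k$ contain the indices that $a^*$ and $b$ assign to database $k$. By the minority rule, $\bigcap_kI_k=\emptyset$.

Under a product measure $\Pi$, each nonconstant term of the Hoeffding decomposition of $g$ depends on a nonempty set of coordinates. This set fails to be contained in at least one $I_k$. Consequently,

$$\mathcal E_\Pi(g):=\sum_k\inf_\psi\int\big(g-\psi(x_{I_k})\big)^2d\Pi\ \ge\ \operatorname{Var}_\Pi(g).\tag{11}$$

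If $g$ depends only on the coordinates in $I=\bigcup_kI_k$, comparing densities on both sides gives $\mathcal E_P(g)\ge\beta^{-2}\operatorname{Var}_P(g)$. For general $g$, the residual $g-\mathbb E_P[g\mid x_I]$ adds its squared norm to $\operatorname{Var}_P(g)$ and to every term of $\mathcal E_P(g)$, so the inequality persists. Since $\omega_k\ge1/4$, Assumption 2 follows, and Theorem 1 applies. ∎

In the rest of this appendix, the wrong constant classifier has excess risk $|\mathbb E_Py|$. In the next two arguments we identify two $\delta_0$-shattered points with $\pm1$. Note that $\delta_0\le1/2$.

**Proof of Theorem 2(i).** Let $\delta=\delta_0/2$. Under $P^\pm$, let the features be independent signs, with $\mathbb Ex_1=\pm\delta$ and the others uniform, and let $y=x_1$. Give the first $\lceil K/2\rceil$ databases the law $P^+$, and the rest the law $P^-$.

If the target is $P^+$, these data arise with $g_k=0$ in the first group, assigned to feature 2, and $g_k(x_1)=-2\delta x_1/(1+\delta^2)$ in the second. Exchanging the groups and the sign explains the same data with target $P^-$. The two targets have opposite optimal classifiers. Under one of them the expected excess risk is at least $\delta/2$. ∎

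**Proof of Theorem 2(ii): unknown features.** Under $P_0$, let $y$ be uniform, and let the $x_j$ be conditionally independent signs with mean $y/2$. Choose $K$ disjoint blocks of $D'=\lfloor D/K\rfloor$ indices, and put

$$\delta^2=\min\Big\{\delta_0^2,\ \frac1{4n}\log\Big(1+\frac{D'}{20K}\Big)\Big\}.$$

For $\sigma=\pm1$, take the target $P_\sigma\propto P_0/(1+\sigma\delta y/2)$ and the biasing functions $\omega_k=(1+\sigma\delta x_{j_k})/2$. The $j_k$ are independent, with $j_k$ uniform in block $k$. Then $\mathbb E_{P_\sigma}y=-\sigma\delta/2$. Corollary 1 applies with $\beta=4^K$, so Assumption 2 holds with $\gamma=16^{-K-1}$.

Relative to $P_0$, database $k$ has density $L_{j_k}$, where $L_j=(1+\sigma\delta x_j)/(1+\sigma\delta y/2)$. Conditional independence gives $P_0(L_jL_l)=1$ for $j\ne l$, while $P_0L_j^2\le1+2\delta^2$. So the $\chi^2$ divergence of the mixed law of the data from $P_0^{\otimes2nK}$ is at most

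$$\Big(1+\frac{e^{4n\delta^2}-1}{D'}\Big)^K-1\le e^{1/20}-1 .$$

The two mixtures are therefore within total variation distance $1/4$. Under one of them the learner errs with probability at least $3/8$. Its expected excess risk is then at least $3\delta/16$, which gives the first term of the bound.

**Proof of Theorem 2(ii): unknown functions.** Scales with $\mathrm{fat}(\delta)\le1$ are covered by the first term. Fix $\delta$ with $\mathrm{fat}(\delta)\ge2$, so that $\delta\le1/2$. Put $m=\min(n,\mathrm{fat}(\delta)-1)$, and label $m+1$ shattered points $0,\dots,m$. Take $j_k=k$, and set all features beyond the $K$-th to $0$. Let $\Theta=3K2^K$.

*The instances.* Each $j\in\{1,\dots,m\}$ has parameters $\lambda_j\in(0,1/(4\Theta)]$ and $\xi_j,\zeta_j\in\{\pm1\}$. Every database uses a function $g\in\mathcal G$ with $g(0)=0$ and $g(j)=\delta\zeta_j$. The target is the normalization of a measure $\nu$ that, for each $y=\pm1$, assigns:

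* mass $4Kn$ to $((0,\dots,0),y)$;
* mass $\lambda_j(1+y\xi_j/2)/(1+\delta\zeta_j)$ to $((j,\dots,j),y)$;
* mass $\lambda_j$ to $(x,y)$ for every other $x\in\{0,j\}^K$.

The total mass is at most $9Kn$.

To check Assumption 2, write $\nu=\nu_0+\sum_j\nu_j$. Here $\nu_j$ lives on $\{0,j\}^K\times\{\pm1\}$ and takes mass $\lambda_j$ from each of the two points with $x=0$. The measure $\nu_0$ is what remains on those two points. All masses of $\nu_j$ lie in $[\lambda_j/3,3\lambda_j]$.

Let $o=((0,\dots,0),1)$. Applying (11) to the uniform measure on each cube gives, for every function $\psi$,

$$\int(\psi-\psi(o))^2d\nu_j\le9\cdot2^{K+3}\,\mathcal E_{\nu_j}(\psi).$$

The same holds for $\nu_0$. As a sum of infima, $\mathcal E$ is superadditive in the measure. Summing over $j$ and using $\omega_k\ge1/4$ proves Assumption 2 with $\gamma=2^{-K-11}\ge16^{-K-1}$.

*The priors.* Let $L=\lceil\log_2(10n)\rceil$. Let $w_1,\dots,w_L$ be the Lagrange weights for evaluating a polynomial at $0$ from the nodes $1^2,\dots,L^2$. Then

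$$\sum_iw_i=1,\qquad\sum_iw_i\,i^{2l}=0\quad(1\le l<L),\qquad|w_i|=\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le2 .$$

Under prior $\sigma=\pm1$, draw the parameters independently for each $j$. First draw $i\le L$ with probability $c_L/i^2$, where $c_L\in[1/2,1]$ normalizes these weights. Set $\lambda=i^2/(4\Theta L^2)$ and $s=w_i/2$. Then draw $(\xi,\zeta)$ with probabilities $(1+\sigma s\xi\zeta)/4$. By construction,

$$\mathbb E[s\lambda^l]=0\quad(2\le l\le L),\qquad\mathbb E[s\lambda]\ge\frac1{16\Theta L^2}.\tag{12}$$

*Indistinguishability.* Replace database $k$ by a Poisson sample with intensity $2\omega_k\nu$. Each sample size is Poisson with mean at least $8Kn$. By Chernoff's bound, all sizes are at least $2n$ except with probability at most $0.04$. Outside that event, the learner can be run on $2n$ randomly chosen points from each sample.

The counts at $x=0$ have a fixed law. The remaining counts split into $m$ independent blocks. Block $j$ has intensity vector $\lambda_j\theta(\xi_j,\zeta_j)$, and each coordinate of $\theta$ is $1$, $1+\delta\zeta_j$ or $1\pm\xi_j/2$. In particular, $\theta$ is affine in $(\xi,\zeta)$ and its coordinates sum to at most $\Theta$.

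Expand the Poisson probability of a count vector $N$ as $\sum_{l\ge0}\lambda^la_l(N;\theta)$. The coefficient $a_l$ is a homogeneous polynomial of degree $l$ in $\theta$, and $\sum_N|a_l(N;\theta)|\le(2\Theta)^l/l!$. The difference between the probabilities of $N$ under the two priors is

$$\frac12\sum_{l\ge0}\mathbb E[s\lambda^l]\sum_{\xi,\zeta}\xi\zeta\,a_l\big(N;\theta(\xi,\zeta)\big).$$

The terms $l=0,1$ vanish because $\theta$ is affine. The terms $2\le l\le L$ vanish by (12). Since $2\Theta\lambda\le1/2$, the total variation distance is at most $2^{-L}$ per block, and at most $m2^{-L}\le1/10$ overall.

*Separation.* Let $Y=\int y\,d\nu=\sum_j\lambda_j\xi_j/(1+\delta\zeta_j)$. Using $1/(1+\delta\zeta)=(1-\delta\zeta)/(1-\delta^2)$ and (12), we get

$$-\sigma\,\mathbb EY\ge\Gamma:=\frac{\delta m}{16\Theta L^2},\qquad\operatorname{Var}(Y)\le\frac n{100}.$$

If $\Gamma<\sqrt n$, the required bound, of order $\Gamma/n$, follows from the first term of the theorem. Otherwise, Chebyshev's inequality gives $-\sigma Y\ge\Gamma/2$ with probability at least $0.96$. On that event the classifier $\sigma$ has excess risk at least $\Gamma/(18Kn)$.

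Under one of the two priors, the simulated learner outputs $\sigma$ with probability at least $0.45$. Subtracting the two failure probabilities of $0.04$, the original learner suffers this excess risk with probability at least $1/3$. This gives the second term.

*Infinite dimension.* If $\mathrm{fat}(\delta)=\infty$, use the same instances with $s=1$ and $\lambda_j=n/(4\Theta m)$, and let $m\to\infty$. The terms $l=0,1$ still vanish, so the total variation distance is at most $n^2/m\to0$. Moreover $-\sigma\mathbb EY\ge\delta n/(4\Theta)$ and $\operatorname{Var}(Y)\to0$. The same testing argument gives the lower bound $c\delta$. ∎
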